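\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{safe}}}
\newcommand{\um}{u_{\max}}

\begin{document}

\title{A Short Proof of Trajectory Recovery under Saturated High-Gain Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A saturated feedback linearising controller, when driven by a high-gain observer with small parameter $\epsilon$, nearly reproduces its state feedback trajectories. We derive this theorem, in the setting of Lesser and Abate, from a single scalar differential inequality. The proof gives an explicit error bound of order $\epsilon\ln(1/\epsilon)$ on every finite horizon over which the state feedback trajectory stays in the open set where the plant is locally Lipschitz. We assume that the model terms inside the observer grow at most linearly. This can be arranged for any such plant, and without it the theorem can fail. The associated safety guarantees follow, including the infinite horizon guarantee for a stabilising controller that is unsaturated near a safe origin.
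\end{abstract}

\section{Introduction}

A safety certificate computed for a state feedback controller does not automatically survive when the state is replaced by an estimate. One remedy is to bound the resulting change in the trajectory and to shrink the safe set by that amount. Lesser and Abate \cite{LA} take this route for feedback linearisable systems with a high-gain observer. Their main theorem \cite[Theorem~1]{LA} states that on a finite horizon the change can be made as small as desired by the choice of the observer parameter $\epsilon$.

The difficulty is peaking. In dimension $n$ the estimation error may reach order $\epsilon^{1-n}$ before it decays, and Esfandiari and Khalil \cite{EK} saturate the input to shield the plant from it. The established proof of trajectory recovery is that of Atassi and Khalil \cite{AK} (see also \cite{KP}, and \cite[Sec.~3]{BK} for a later version). It is the one outlined in \cite{LA}, and it has four stages. One constructs an invariant set of size $O(\epsilon)$ for the scaled error, shows that this set is entered at a time $T(\epsilon)\to0$, bounds the motion of the plant before $T(\epsilon)$, and applies a perturbation argument afterwards. For contracting systems, Gokhale et al.\ \cite{GPKB} have a direct comparison argument. Their bound is linear in the initial observer error, however, so here it would be of order $\epsilon^{2-n}$, which does not vanish for $n\ge2$.

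The proof below needs none of the four stages. Let $x$ and $\bar x$ be the output and state feedback trajectories, and let $V$ be a norm of the scaled estimation error. Saturation bounds the input error by a multiple of $V/(1+V)$. The observer makes $\epsilon\ln(1+V)$ decrease at a rate of at least a multiple of the same quantity. The two effects therefore cancel in
\[
U=\|x-\bar x\|+\mathrm{const}\cdot\epsilon\ln(1+V).
\]
What remains is $\dot U\le LU$, valid during and after peaking alike, and $U(0)\to0$ as $\epsilon\to0$.

Two ingredients are borrowed. The exponential decay of $V$ is the classical high-gain estimate \cite{GHO}. Taking the logarithm of the observer's Lyapunov function is a device of Teel and Praly \cite{TP}, who use it in a composite function for semiglobal stabilisation. The step taken here is to pair the logarithm of the \emph{norm} $V$ with the distance between two trajectories, using the weight that produces the cancellation.

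\emph{The contributions are a) a proof of the main theorem of \cite{LA} from one inequality, with an explicit bound whose order in $\epsilon$ cannot be improved in general, and b) short derivations of the safety theorems of \cite{LA} from the same estimate.} We state one hypothesis that the theorem in \cite{LA} leaves implicit, namely a growth bound on the observer's copy of the model (Assumption~\ref{as:obs}). It places no restriction on the plant, and Section~\ref{sec:escape} shows that it cannot simply be omitted.

\section{Background}

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $N_r(x)$ is the closed ball of radius $r$ about $x$.

\subsection{Saturated Linearising Feedback}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B[b(x)+a(x)u],\qquad y=x_1,
\end{equation}
where $x\in\R^n$, $Ax=(x_2,\dots,x_n,0)^T$ and $B=(0,\dots,0,1)^T$.

\begin{assum}\label{as:plant}
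On an open set $\cA\subseteq\R^n$, the functions $a$ and $b$ are locally Lipschitz and $a\ge a_0>0$.
\end{assum}

Given a gain $K$, a bounded measurable reference signal $v$ and a limit $\um>0$, the controller on $\cA$ is
\begin{equation}\label{eq:g}
g(x)=\operatorname{sat}\bar g(x),\qquad \bar g(x)=\frac{-b(x)+Kx+v}{a(x)},
\end{equation}
where $\operatorname{sat}$ is the projection onto $[-\um,\um]$. We suppress the dependence on $t$ through $v$, and all Lipschitz bounds are uniform in $t$. The state feedback trajectory is the solution of $\dot{\bar x}=f(\bar x)$, $\bar x(0)=x(0)$, where
\[
f(x)=Ax+B[b(x)+a(x)g(x)].
\]
Wherever $|\bar g(x)|\le\um$, we have $f(x)=(A+BK)x+Bv$.

\subsection{High-Gain Observers}

Under output feedback the input is $u=g(\hat x)$, where
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+B[\hat b(\hat x)+\hat a(\hat x)u]+H(\epsilon)(y-\hat x_1).
\end{equation}
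Here $H(\epsilon)=(\alpha_1/\epsilon,\dots,\alpha_n/\epsilon^n)^T$, the polynomial $s^n+\alpha_1s^{n-1}+\dots+\alpha_n$ is Hurwitz, and $\hat a,\hat b$ are the observer's copies of $a,b$.

\begin{assum}\label{as:init}
The safe set $\Xs\subset\cA$ is compact, with diameter $k$, and contains $x(0)$ and $\hat x(0)$.
\end{assum}

Peaking can carry $\hat x$ far outside $\cA$, so the observer and the controller have to be specified there too.

\begin{assum}\label{as:obs}
The functions $\hat a,\hat b,g$ are locally Lipschitz on $\R^n$ and coincide on $\cA$ with $a,b,\operatorname{sat}\bar g$. Moreover $|g|\le\um$, and $\hat a,\hat b$ grow at most linearly.
\end{assum}

If $a$ and $b$ are globally Lipschitz, one may take $\hat a=a$ and $\hat b=b$. For a general plant satisfying Assumption~\ref{as:plant}, fix any compact region of interest in $\cA$. Multiply $a,b,g$ by a Lipschitz cutoff with values in $[0,1]$ that has compact support in $\cA$ and equals $1$ on an open neighbourhood of the region. Assumption~\ref{as:obs} then holds with that neighbourhood in place of $\cA$. Modifications of this kind are standard \cite{AK,KP}.

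For each compact $\cX\subset\cA$ there are constants $M,\gamma,L\ge0$ such that
\begin{align}
|b(x)-\hat b(\hat x)+(a(x)-\hat a(\hat x))u|&\le M\|x-\hat x\|,\label{eq:M}\\
|g(x)-g(\hat x)|&\le\gamma\|x-\hat x\|,\label{eq:gamma}\\
\|f(x)-f(x')\|&\le L\|x-x'\|\label{eq:L}
\end{align}
for all $x,x'\in\cX$, $\hat x\in\R^n$ and $|u|\le\um$. Indeed, a locally Lipschitz map is Lipschitz on compact sets. This gives \eqref{eq:L}, and also \eqref{eq:M} and \eqref{eq:gamma} when $\|x-\hat x\|\le1$. The growth bounds cover $\|x-\hat x\|>1$.

Conversely, \eqref{eq:M} forces $\hat a$ and $\hat b$ to grow at most linearly. The outline in \cite{LA} works with a single Lipschitz constant for $b+au$. Our growth condition is thus exactly what makes such a constant available during peaking.

\subsection{Safety-Invariant Sets}

\begin{definition}
For $\xi>0$ and $T\le\infty$, let $\Delta_\xi(T)$ be the set of initial states for which $N_\xi(\bar x(t))\subseteq\Xs$ and $|\bar g(\bar x(t))|\le\um$ up to time $T$. Let $\tilde\Delta(T)$ be the set of initial states for which, whatever $\hat x(0)\in\Xs$, the output feedback solution exists and satisfies $x(t)\in\Xs$ up to time $T$.
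\end{definition}

The input $g(\hat x)$ obeys its constraint by construction. The set $\Delta_\xi(T)$ involves state feedback only, so it is accessible to reachability methods \cite{MBT}.

\begin{prob}
Bound $\|x(t)-\bar x(t)\|$ in terms of $\epsilon$, and find a margin $\xi$ for which $\Delta_\xi(T)\subseteq\tilde\Delta(T)$.
\end{prob}

\section{Main Results}

\subsection{Recovery of the State Feedback Trajectory}

Let $\Lambda=A-(\alpha_1,\dots,\alpha_n)^T(1,0,\dots,0)$. This matrix is Hurwitz, so $\Lambda^TP+P\Lambda=-I$ has a positive definite solution $P$. Write $p=\lambda_{\max}(P)$ and $\kappa=p/\lambda_{\min}(P)$. For a compact set $\cX\subset\cA$ with constants $M,\gamma,L$, define
\[
\bar\epsilon=\frac1{\max\{1,4pM\}},\qquad \Gamma=(\gamma+2\um)\max_{\cX}a,
\]
\[
\sigma(\epsilon)=4p\Gamma\,\epsilon\ln\!\big(1+\sqrt\kappa\,k\,\epsilon^{1-n}\big).
\]

\begin{thm}\label{th:main}
Let Assumptions \ref{as:plant}--\ref{as:obs} hold, let $T<\infty$, and suppose that $\bar x(t)\in\cA$ on $[0,T]$. For every $\xi>0$ and all sufficiently small $\epsilon>0$, the output feedback solution exists on $[0,T]$ and satisfies $\|x(t)-\bar x(t)\|\le\xi$ there.

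More precisely, let $r>0$, and let the compact set $\cX\subset\cA$ contain $N_r(\bar x(t))$ for all $t\in[0,T]$. If $0<\epsilon\le\bar\epsilon$ and $e^{LT}\sigma(\epsilon)<r$, then the solution exists on $[0,T]$ and
\begin{equation}\label{eq:bound}
\|x(t)-\bar x(t)\|\le e^{Lt}\sigma(\epsilon),\qquad 0\le t\le T.
\end{equation}
\end{thm}

\begin{proof}
The second statement implies the first, because a small closed neighbourhood of $\bar x([0,T])$ can serve as $\cX$, and $\sigma(\epsilon)\to0$. To prove the second, set
\[
z=x-\bar x,\qquad \eta_i=\frac{x_i-\hat x_i}{\epsilon^{n-i}},\qquad V=\sqrt{\frac{\eta^TP\eta}{\lambda_{\min}(P)}} .
\]
Then $\|x-\hat x\|\le\|\eta\|\le V$ and $V(0)\le\sqrt\kappa\,k\,\epsilon^{1-n}$. The functions $\|z\|$ and $V$ are locally absolutely continuous, and derivatives are taken almost everywhere. We work on the maximal initial interval in $[0,T]$ on which the solution exists and $\|z\|<r$, so that $x\in\cX$.

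Subtracting \eqref{eq:obs} from \eqref{eq:plant} gives $\dot\eta=\Lambda\eta/\epsilon+B\delta$, where $|\delta|\le M\|\eta\|$ by \eqref{eq:M}. Hence
\[
\frac{d}{dt}\,\eta^TP\eta\le-\Big(\frac1\epsilon-2pM\Big)\|\eta\|^2\le-\frac{\eta^TP\eta}{2p\epsilon},
\]
and so
\begin{equation}\label{eq:V}
\dot V\le-\frac{V}{4p\epsilon}.
\end{equation}

The plant obeys $\dot x=f(x)+Bw$ with $w=a(x)[g(\hat x)-g(x)]$. The difference $|g(\hat x)-g(x)|$ is at most $\gamma V$ and at most $2\um$, so its product with $1+V$ is at most $(\gamma+2\um)V$. Together with \eqref{eq:V}, this gives
\begin{equation}\label{eq:w}
|w|\le\frac{\Gamma V}{1+V}\le-4p\Gamma\epsilon\,\frac{d}{dt}\ln(1+V).
\end{equation}
By \eqref{eq:L} we have $\frac{d}{dt}\|z\|\le L\|z\|+|w|$. Therefore
\[
U=\|z\|+4p\Gamma\epsilon\ln(1+V)\quad\text{satisfies}\quad\dot U\le LU .
\]
Since $U(0)\le\sigma(\epsilon)$, we obtain $\|z\|\le U\le e^{Lt}\sigma(\epsilon)$.

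This bound stays below $r$ on $[0,T]$, and $V$ is nonincreasing. The solution can thus neither reach $\|z\|=r$ nor escape, and the interval is all of $[0,T]$.
\end{proof}

One value of $\epsilon$ serves for all initial conditions to which the same $\cX$ and $r$ apply. The affine form of the plant plays no role: $b+au$ may be replaced by any $\phi(x,u)$ for which \eqref{eq:L} and the analogue of \eqref{eq:M} hold, with $\max_\cX a$ replaced by a Lipschitz constant of $\phi$ in $u$.

Nor does the argument depend on an exact model. Suppose that a constant $d$ is added to the right side of \eqref{eq:M}, which allows any bounded, locally Lipschitz nominal model, including $\hat a=\hat b=0$. Since $|\eta^TPB|\le\sqrt{p\,\eta^TP\eta}$, the right side of \eqref{eq:V} gains the term $\sqrt\kappa\,d$. Thus $V$ remains bounded and $\dot U\le LU+4p\Gamma\epsilon\sqrt\kappa\,d$. The theorem then holds with $\sigma(\epsilon)+4p\Gamma\epsilon\sqrt\kappa\,dT$ in place of $\sigma(\epsilon)$.

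For the rest of this section we return to \eqref{eq:M} as stated and compute all constants for $\cX=\Xs$. Where the controller is stabilising and the state feedback does not saturate, the exponential factor in \eqref{eq:bound} can be removed. Let
\[
\cS=\{x\in\Xs:|\bar g(x)|\le\um\},\qquad A_K=A+BK,
\]
and let $c=\sup_{t\ge0}\|e^{A_Kt}\|$. If $A_K$ is Hurwitz, then $1\le c<\infty$.

\begin{lem}\label{lem:stable}
Let Assumptions \ref{as:plant}--\ref{as:obs} hold, with $v=0$, $A_K$ Hurwitz and $0<\epsilon\le\bar\epsilon$. Suppose that $x\in\Xs$ on $[0,t_0]$ and $x\in\cS$ on $[t_0,t]$. Then
\[
\|x(t)-e^{A_K(t-t_0)}x(t_0)\|\le4cp\Gamma\epsilon\ln(1+V(0))\le c\,\sigma(\epsilon).
\]
\end{lem}

\begin{proof}
The derivation of \eqref{eq:V} and \eqref{eq:w} used only $x\in\cX$. Integrating \eqref{eq:w} gives $\int_0^t|w|\le4p\Gamma\epsilon\ln(1+V(0))$. On $[t_0,t]$ we have $\dot x=A_Kx+Bw$, and variation of constants gives the claim.
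\end{proof}

\subsection{Safety under Output Feedback}

We now obtain the counterparts of \cite[Theorems~2 and~3]{LA}.

\begin{thm}\label{th:finite}
Let Assumptions \ref{as:plant}--\ref{as:obs} hold and let $T<\infty$. If $0<\epsilon\le\bar\epsilon$ and $e^{LT}\sigma(\epsilon)<\xi$, then $\Delta_\xi(T)\subseteq\tilde\Delta(T)$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{th:main} with $\cX=\Xs$ and $r=\xi$.
\end{proof}

\begin{thm}\label{th:infinite}
Let Assumptions \ref{as:plant}--\ref{as:obs} hold, with $v=0$, $A_K$ Hurwitz, and $N_\rho(0)\subseteq\cS$ for some $\rho>0$. Choose $T_1$ such that $c\|e^{A_KT_1}x\|\le\rho/2$ for all $x\in\Xs$. If $0<\epsilon\le\bar\epsilon$ and
\[
e^{LT_1}\sigma(\epsilon)<\xi,\qquad c\,(1+e^{LT_1})\,\sigma(\epsilon)<\rho/2,
\]
then $\Delta_\xi(\infty)\subseteq\Delta_\xi(T_1)\subseteq\tilde\Delta(\infty)$. Moreover, the equilibrium $(x,\hat x)=(0,0)$ is asymptotically stable and attracts every solution starting in $\Delta_\xi(T_1)\times\Xs$.
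\end{thm}

\begin{proof}
The first inclusion is immediate. Let $x(0)\in\Delta_\xi(T_1)$, so that $\bar x(T_1)=e^{A_KT_1}x(0)$. By Theorem~\ref{th:main}, $x\in\Xs$ on $[0,T_1]$ and
\[
\|x(T_1)\|\le\frac{\rho}{2c}+e^{LT_1}\sigma(\epsilon)<\rho .
\]
For as long as $x$ then remains in $N_\rho(0)$, Lemma~\ref{lem:stable} gives
\[
\|x(t)\|\le c\|x(T_1)\|+c\,\sigma(\epsilon)\le\frac\rho2+c(1+e^{LT_1})\sigma(\epsilon)<\rho .
\]
Since $V$ is nonincreasing, the solution exists for all time and $x$ never leaves $N_\rho(0)\subseteq\Xs$. By \eqref{eq:V} and \eqref{eq:w}, both $V$ and $w$ tend to zero. As $\dot x=A_Kx+Bw$ after $T_1$, it follows that $x\to0$ and $\hat x\to0$.

For stability, use Lemma~\ref{lem:stable} with $t_0=0$. While $x\in N_\rho(0)$,
\[
\|x(t)\|\le c\|x(0)\|+4cp\Gamma\epsilon\ln(1+V(0)),
\]
and $\|x(t)-\hat x(t)\|\le V(0)$. Both bounds tend to zero with $(x(0),\hat x(0))$. Solutions starting near the origin therefore remain near it, and they converge by the preceding argument.
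\end{proof}

In either case a safe set of initial states is obtained as follows.
\begin{itemize}
\item Compute $P$ and the constants $M,\gamma,L$ on $\Xs$.
\item Choose $\epsilon$ and $\xi$ to satisfy Theorem~\ref{th:finite} or Theorem~\ref{th:infinite}.
\item Compute $\Delta_\xi(T)$, or $\Delta_\xi(T_1)$, under state feedback.
\end{itemize}

\section{Examples}

Both examples have $n=2$, $a=1$, $v=0$, $\um=1$ and $\alpha_1=\alpha_2=4$. Neither is needed for the proofs above.

\subsection{The Double Integrator}

As in \cite{LA}, take $b=0$, $\bar g(x)=-0.2(x_1+x_2)$ and $\Xs=[-4,4]\times[-3,3]$, and let $\hat a=1$, $\hat b=0$. We may use $M=0$, $\gamma=0.2\sqrt2$, $L=1.04$ and $k=10$. Also
\[
P=\frac1{32}\begin{bmatrix}20&-16\\-16&21\end{bmatrix},\qquad p<1.141,\qquad\sqrt\kappa<2.9 .
\]
Hence $\sigma(\epsilon)\le10.5\,\epsilon\ln(1+29/\epsilon)$.

This order in $\epsilon$ is attained. Take $x(0)=0$, so that $\bar x\equiv0$, and take $\hat x(0)=(-1,0)$. With $s=t/\epsilon$, the linear error equation has the solution
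\[
\hat x_1-x_1=(2s-1)e^{-2s},\qquad \hat x_2-x_2=\frac{4s}{\epsilon}e^{-2s}.
\]
Let $\epsilon\le1/20$ and $t_\epsilon=\frac\epsilon2\ln\frac1{2\epsilon}$, so that $\epsilon<t_\epsilon<1$. On $[\epsilon,t_\epsilon]$ we have $s\ge1$ and $e^{-2s}\ge2\epsilon$, while $|u|\le1$ gives $|x_1+x_2|\le2$. Thus $\hat x_1+\hat x_2\ge6$ and $u=-1$ throughout this interval. Consequently $x_2(t_\epsilon)\le\epsilon-(t_\epsilon-\epsilon)$, and
\[
\|x(t_\epsilon)-\bar x(t_\epsilon)\|\ge\frac\epsilon2\ln\frac1{2\epsilon}-2\epsilon .
\]

\subsection{An Observer with Superlinear Growth}\label{sec:escape}

Take $b(x)=x_2^3$, $\cA=\R^2$ and $\Xs=[-100,100]^2$, with any $K$, and use the unmodified model $\hat a=a$, $\hat b=b$. Let $x(0)=0$, so that $\bar x\equiv0$, and let $\hat x(0)=(-1,100)$. Every hypothesis of Theorem~\ref{th:main} holds except the growth condition. We show that, for every $\epsilon>0$, the solution ceases to exist by time $10^{-4}$.

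The variables $m=x_1-\hat x_1$ and $q=\hat x_2$ satisfy
\[
\dot m=x_2-q-\frac{4m}{\epsilon},\qquad \dot q=q^3+u+\frac{4m}{\epsilon^2}.
\]
Consider times $t\le1/2$. Then $|x_2|\le1$, because $|\dot x_2|\le2$ while $|x_2|\le1$. As long as $m\ge1/2$, the variable $q$ increases from $100$, the variable $m$ decreases from $1$, and
\[
\dot q\ge\frac{q^3}2+\frac2{\epsilon^2}\ge\max\Big\{\frac{q^3}2,\ \frac{2q^{3/2}}\epsilon\Big\}.
\]
It follows that
\[
-\dot m\le2q+\frac4\epsilon\le\big(4q^{-2}+2q^{-3/2}\big)\dot q .
\]
The integral of the bracket over $q\ge100$ equals $0.44$, so $m$ never falls to $1/2$. The inequality $\dot q\ge q^3/2$ therefore persists, and it forces escape no later than $t=q(0)^{-2}=10^{-4}$.

Local Lipschitz continuity alone thus does not suffice for the theorem. After a cutoff in the observer, Theorem~\ref{th:main} applies to this same plant.

\section{Conclusions}

For a locally Lipschitz plant with a saturated input, and an observer model of at most linear growth, finite horizon trajectory recovery reduces to the inequality $\dot U\le LU$. The initial value of $U$ is the safety margin, up to the factor $e^{LT}$, and the double integrator shows that its order $\epsilon\ln(1/\epsilon)$ is in general the best possible. The same estimate gives infinite horizon safety when the linearised loop is Hurwitz and the controller is unsaturated near a safe origin.

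The constants have not been optimised, and $e^{LT}$ is conservative on long horizons. We have not treated measurement noise, or the plants with zero dynamics that the classical theory \cite{AK,KP} also covers.

\begin{thebibliography}{9}

\bibitem{LA}
K.~Lesser and A.~Abate, ``Safety verification of output feedback controllers for nonlinear systems,'' arXiv:1603.06627, 2016.

\bibitem{EK}
F.~Esfandiari and H.~K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56, no.~5, pp.~1007--1037, 1992.

\bibitem{AK}
A.~N. Atassi and H.~K. Khalil, ``A separation principle for the stabilization of a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~9, pp.~1672--1687, 1999.

\bibitem{KP}
H.~K. Khalil and L.~Praly, ``High-gain observers in nonlinear feedback control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~24, no.~6, pp.~993--1015, 2014.

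\bibitem{BK}
A.~M. Boker and H.~K. Khalil, ``Semi-global output feedback stabilization of non-minimum phase nonlinear systems,'' arXiv:1607.07402, 2016.

\bibitem{GPKB}
A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, ``A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning,'' arXiv:2604.15238, 2026.

\bibitem{GHO}
J.~P. Gauthier, H.~Hammouri, and S.~Othman, ``A simple observer for nonlinear systems: Applications to bioreactors,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~6, pp.~875--880, 1992.

\bibitem{TP}
A.~Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~5, pp.~1443--1488, 1995.

\bibitem{MBT}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~7, pp.~947--957, 2005.

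\end{thebibliography}

\end{document}
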